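# Simultaneous ϕ-Entropy Estimates from Trigonometric Moments and a Kraft-Type Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—A best ϕ-entropy estimate depends on ϕ. We ask whether one density matching given moments can be nearly best for many ϕ at once. For nonnegative densities on the circle with prescribed trigonometric moments up to order $n$, there is a solution $y$ such that $I_\phi(y)\le I_\phi(C\sqrt n\,x)$ for every solution $x$ and every nondecreasing convex ϕ vanishing at zero. Here $C$ is an absolute constant, and the order $\sqrt n$ is optimal. For Rényi entropies of $k\le n-1$ distinct orders greater than one, the regrets $\rho_1,\dots,\rho_k$ that can be guaranteed for all data are characterized by $\sum e^{-2\rho_j}\le1$, up to additive constants depending only on the orders. For arbitrary bounded moment functions no such guarantee exists.**

***Index Terms*—Entropy functionals, trigonometric moment problem, majorization, Rényi entropy, minimax regret.**

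## I. INTRODUCTION

Let $(S,\mu)$ be a probability space and let ϕ be convex on $[0,\infty)$. The ϕ-entropy of a nonnegative $x\in L_1(S,\mu)$ is

$$I_\phi(x)=\int_S\phi(x)\,d\mu ,$$

and a minimizer of $I_\phi$ over a set $A$ is called a best ϕ-entropy estimate from $A$. We shall mainly use the class $\Phi$ of nondecreasing convex functions with $\phi(0)=0$.

Our constraint set is that of spectral estimation. Except in the examples of Section II, $S$ is the unit circle, $\mu$ is normalized arc length, $n\ge1$, and

$$A=\Big\{x\in L_1(S,\mu):\ x\ge0,\ \int_S x(\zeta)\zeta^{-j}\,d\mu(\zeta)=b_j,\ \ j=0,\dots,n\Big\},\qquad b_0=1. \tag{1}$$

We always assume that $A$ is nonempty.

Extending a result of Borwein and Lewis [1], Teboulle and Vajda [13] proved that best ϕ-entropy estimates converge in $L_1$ for every strictly convex superlinear ϕ. They require the constraint sets to be nested around the limiting set, and the optimal values to converge to its finite optimal value. They also recall that all ϕ-entropies measure inequality in the sense of Marshall and Olkin [11]. Neither fact singles out a particular ϕ, yet for finite $n$ the estimate depends on the choice. This raises the question whether one has to choose: *how much is lost if a single element of $A$ must serve for all entropies, or for a given list of them?*

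For the power entropies the loss has a natural scale. Denote the Rényi entropies of a probability density $x$ by

$$H_\alpha(x)=\frac1{1-\alpha}\ln\int_S x^\alpha d\mu\quad(1<\alpha<\infty),\qquad H_1(x)=-\int_S x\ln x\,d\mu ,$$

and define the *regret* of $y\in A$ by

$$R_\alpha(y)=\max_{x\in A}H_\alpha(x)-H_\alpha(y).$$

The maximum is attained [13, Theorem 1].

We obtain the following answers for the sets (1). First, some $y\in A$ satisfies $I_\phi(y)\le I_\phi(C\sqrt n\,x)$ for all $x\in A$ and all $\phi\in\Phi$, with an absolute constant $C$. No factor smaller than $\sqrt{n-1}$ works for all data. Second, for a list of orders $\alpha_1,\dots,\alpha_k>1$, the trade-off between the regrets is governed by the Kraft-type inequality

$$\sum_{j=1}^k e^{-2\rho_j}\le1. \tag{2}$$

If (2) holds, then some $y\in A$ has $R_{\alpha_j}(y)\le\rho_j+\frac{\alpha_j}{\alpha_j-1}\ln C$ for all $j$, whatever $n$ and the data are. Conversely, if the orders are distinct, $k\le n-1$, and the regrets $\rho_j$ can be guaranteed for all data, then (2) holds. Hence the minimax regret for $k$ orders bounded away from one is $\frac12\ln\min(k,n)+O(1)$. The converse also covers the Boltzmann–Shannon order $\alpha=1$. For that order our upper bound contains a multiplicative constant.

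Some special convex sets have an element that is exactly best for every ϕ; see Veinott [14], Fujishige [3], and Kruglyak and Setterqvist [10]. Approximate versions for vectors, with the same motivation as ours, were studied by Goel and Meyerson [6]. The closest analytic results concern the Nehari problem. Kaftal, Larson, and Weiss [8] and Pisier [12] showed that one function with prescribed negative Fourier coefficients can be nearly minimal in two $L_p$ norms at once. Those results impose no sign constraint. In (1) positivity makes different parts of a density compete with each other, and we know of no earlier bound for that problem. Our construction combines Markov's $L$-problem [9] with a fixed point argument and classical weak type inequalities.

Section II shows by two examples that the answer depends on the moment functions. Section III constructs the simultaneous estimates, and Section IV proves the converse.

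## II. EXAMPLES OF SIMULTANEOUS ESTIMATION

In this section $S=[0,1]$ and $\mu$ is Lebesgue measure.

*Example 1:* Suppose that the constraints prescribe the mass of each cell of a finite partition of $S$. By Jensen's inequality, the solution that is constant on the cells is best for every convex ϕ. All of its regrets vanish.

*Example 2:* With only one bounded moment function besides the constant, two orders $1<\alpha<\beta$ may already be irreconcilable. Choose $\theta$ with $\frac{\beta}{\beta-1}<\theta<\frac{\alpha}{\alpha-1}$. For large $T$, split $S$ into sets $S_1,S_2,S_3$ with $\mu(S_2)=1/\ln T$ and $\mu(S_3)=T^{-\theta}$. Consider the probability densities $x$ satisfying

$$\int_S x\,(1_{S_1}-T1_{S_3})\,d\mu=0 .$$

One solution is uniform on $S_2$, and has $H_\beta=-\ln\ln T$. Another spreads the mass $T/(T+1)$ uniformly over $S_1$ and the mass $1/(T+1)$ uniformly over $S_3$. Its entropy $H_\alpha$ stays bounded as $T\to\infty$, since $\theta(\alpha-1)<\alpha$.

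Now let $y$ be any solution. If $y$ has mass at least $1/2$ on $S_2$, Jensen's inequality gives

$$R_\alpha(y)\ge\ln\ln T-O(1).$$

Otherwise $y$ has mass at least $1/(2T+2)$ on $S_3$, and

$$R_\beta(y)\ge\Big(\theta-\frac\beta{\beta-1}\Big)\ln T-\ln\ln T-O(1).$$

Thus $\inf_y\max\{R_\alpha(y),R_\beta(y)\}\to\infty$. A positive result must therefore use the structure of the moment functions.

## III. EXISTENCE OF SIMULTANEOUS ESTIMATES

We return to (1). Let $\mathcal Q$ be the space of functions $q(z)=\sum_{l=0}^n c_lz^{-l}$. For $q\in\mathcal Q$, the integral $\int|q|^2x\,d\mu$ is the same for all $x\in A$, and it is positive unless $q=0$. So there is $\gamma>0$, depending on the data, such that

$$\int_S|q|^2x\,d\mu\ge\gamma\sum_l|c_l|^2,\qquad x\in A. \tag{3}$$

Since the Toeplitz matrix of the data is thus positive definite, $A$ contains a bounded density, namely the autoregressive one [7]. Let $\bar A$ be the convex, weak\* compact set of all Borel probability measures with the moments $b_j$. We identify $y\in A$ with $y\mu\in\bar A$.

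For $|z|<1$, a measure $\nu$ and a function $f\in L_1$, put

$$P\nu(z)=\int_S\frac{1-|z|^2}{|\zeta-z|^2}\,d\nu(\zeta),\qquad Pf=P(f\mu),\qquad Qf(z)=\sum_{j\ge1}\hat f(j)z^j .$$

Let $\omega_z$ be the probability measure for which $Pf(z)=\int f\,d\omega_z$. We write $u_+=\max(u,0)$.

We use two classical inequalities [4, Chs. I and III]. First, $Qf$ has nontangential boundary values almost everywhere, and for an absolute constant $K$,

$$\omega_z\big(\{\zeta:|Qf(\zeta)-Qf(z)|>\lambda\}\big)\le\frac{K\,P|f|(z)}{\lambda},\qquad\lambda>0. \tag{4}$$

For $z=0$ this is Kolmogorov's theorem. For general $z$, apply it to $f\circ m$, where $m$ is an automorphism of the disc with $m(0)=z$. Indeed, $m$ carries $\mu$ to $\omega_z$, and $Q(f\circ m)=(Qf)\circ m-Qf(z)$.

Second, for a nonzero $w\ge0$ in $L_1$ let

$$M_wf(\zeta)=\sup_{0\le r<1}\frac{P(|f|w)(r\zeta)}{Pw(r\zeta)}.$$

The Poisson kernel at $r\zeta$ is a mixture of indicators of arcs centered at $\zeta$. Hence $M_wf$ is dominated by the Hardy–Littlewood maximal function of $f$ relative to $w\mu$. A finite family of arcs has a subfamily with the same union and overlap at most two. The usual proofs therefore give, for every $w$,

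$$\int_{\{M_wf>\lambda\}}w\,d\mu\le\frac2\lambda\int_S|f|w\,d\mu,\qquad\int_S(M_wf)^2w\,d\mu\le16\int_S|f|^2w\,d\mu. \tag{5}$$

Our first lemma is a weighted form of Markov's theorem (see [9]). We include the short proof.

*Lemma 1:* For a continuous $W>0$ on $S$, let

$$\ell(W)=\inf\{\ell>0:\ y\le\ell W\text{ for some }y\in A\}.$$

Then $0<\ell(W)<\infty$, the infimum is attained, and $\ell(W)$ is continuous in $W$ for the uniform norm. Every $y\in A$ with $y\le\ell(W)W$ equals $\ell(W)W1_E$ almost everywhere, where $E$ is a union of at most $n$ disjoint closed arcs. (The whole circle counts as an arc.)

*Proof:* Write $\ell=\ell(W)$. It is finite because $A$ has a bounded element, and positive because $b_0=1$. It is attained by weak\* compactness in $L_\infty$. Continuity follows because $\ell(\cdot)$ is nonincreasing and homogeneous of degree $-1$.

The moment vectors of the functions $0\le f\le W$ form a convex subset of $\mathbb R^{2n+1}$. By the minimality of $\ell$, the moment vector of $y/\ell$ is not interior to this set. Hence there is a real trigonometric polynomial $p\ne0$ of degree at most $n$ with

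$$\int_S p\,(y/\ell)\,d\mu\ge\int_S pf\,d\mu$$

for all such $f$. Taking $f=W1_{\{p>0\}}$ shows that $y=\ell W1_{\{p>0\}}$ almost everywhere. Since $p$ has at most $2n$ zeros, the closure of $\{p>0\}$ has at most $n$ components. □

The next lemma is the only place where analyticity enters. It bounds $q\in\mathcal Q$ at a point where two solutions differ by a moderate factor.

*Lemma 2:* Let $x,y\in A$, $0<|z|<1$ and $s>0$. Suppose that

$$2Px(z)\le Py(z)\le512\,Px(z),\qquad P\big((x-s)_+\big)(z)\le\tfrac12Px(z). \tag{6}$$

Then, with an absolute constant $C_1$,

$$|q(z)|\le C_1\,\frac{s}{Py(z)}\cdot\frac{P\big(|q|(x+y)\big)(z)}{P(x+y)(z)},\qquad q\in\mathcal Q. \tag{7}$$

*Proof:* Assume $q\ne0$, and put

$$f=y-x,\quad F=Qf,\quad G=Q(qf),\quad u=Px(z),\quad V=P\big(|q|(x+y)\big)(z).$$

Since $\hat f(j)=0$ for $|j|\le n$, comparison of coefficients gives $G=qF$ in the punctured disc, and hence almost everywhere on $S$. Also $Pf=2\operatorname{Re}F$, so $|F(z)|\ge u/2$. The second condition in (6) says that

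$$\int_S\min(x,s)\,d\omega_z\ge u/2 . \tag{8}$$

In particular, $s\ge u/2$.

Let $\lambda_1=8\cdot513\,Ks$ and $\lambda_2=8KVs/u$. Let $\Gamma$ be the set of $\zeta\in S$ at which $G(\zeta)=q(\zeta)F(\zeta)$ and

$$|F(\zeta)-F(z)|\le\lambda_1,\qquad|G(\zeta)-G(z)|\le\lambda_2 .$$

We have $P|f|(z)\le513u$ and $P|qf|(z)\le V$. By (4), the complement of $\Gamma$ has $\omega_z$-measure at most $u/(4s)$. So (8) gives $\int_\Gamma\min(x,s)\,d\omega_z\ge u/4$.

On the other hand, $\int_\Gamma|q|\min(x,s)\,d\omega_z\le V$. Hence some $\zeta\in\Gamma$ has $|q(\zeta)|\le4V/u$. For this $\zeta$,

$$|q(z)|\,|F(z)|=|G(z)|\le|q(\zeta)|\big(|F(z)|+\lambda_1\big)+\lambda_2 .$$

Dividing by $|F(z)|\ge u/2$, we get

$$|q(z)|\le\frac{4V}u+\frac2u\Big(\frac{4V\lambda_1}u+\lambda_2\Big).$$

Since $1\le2s/u$, the right side is at most an absolute constant times $sV/u^2$. Finally, $Py(z)\le512u$ and $P(x+y)(z)\le513u$, which gives (7). □

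We next define a ceiling under which a solution cannot be much more concentrated than a given $x\in A$. Fix $c=2^{-11}$, and choose $\delta\in(0,1)$ with

$$4^n\delta^2\le\gamma/2. \tag{9}$$

For $\nu\in\bar A$ and $|z|<1$, let $s_{x,\nu}(z)$ be the real number $s$ that solves

$$P\big((x-s)_+\big)(z)=c\,\big(Px(z)+P\nu(z)\big). \tag{10}$$

As a function of $s\in\mathbb R$, the left side is continuous, decreases from $\infty$ to $0$, and is strictly decreasing while it is positive. So the solution exists and is unique. Put

$$W_{x,\nu}(\zeta)=\max_{0\le r\le1-\delta}s_{x,\nu}(r\zeta).$$

*Lemma 3:* The map $\nu\mapsto W_{x,\nu}$ is continuous from $\bar A$ into the continuous functions on $S$, and $W_{x,\nu}\ge1/2$. For all $y\in A$ and $s\ge0$,

$$\int_{\{W_{x,y}>s\}}y\,d\mu\le\frac2c\int_S(x-s)_+\,d\mu. \tag{11}$$

*Proof:* The difference of the two sides of (10) is jointly continuous in $(s,\nu,z)$, and it changes sign strictly at the root. Hence the root is continuous in $(\nu,z)$. Compactness gives the first assertion. At $z=0$, equation (10) gives $2c\ge1-s$, so $W_{x,\nu}\ge1-2c\ge1/2$.

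If $W_{x,y}(\zeta)>s$, then for some $r$,

$$P\big((x-s)_+\big)(r\zeta)>c\,P(x+y)(r\zeta).$$

Thus $M_{x+y}f(\zeta)>c$, where $f=(x-s)_+/(x+y)$ and $0/0=0$. The first inequality in (5) yields (11). □

*Theorem 1:* There is an absolute constant $C$ with the following property. Let $(x_i)_{i\in\Lambda}$ be any family of elements of the set (1). Let $L_i>0$ be numbers such that

$$\sum_{i\in\Lambda_0}L_i^{-2}\le1\quad\text{for every }\Lambda_0\subset\Lambda\text{ with at most }n\text{ elements}. \tag{12}$$

Then there exists $y\in A$ such that

$$I_\phi(y)\le\frac1{L_i}\,I_\phi(CL_ix_i)\qquad\text{for all }i\in\Lambda,\ \phi\in\Phi. \tag{13}$$

*Proof:* Every $\phi\in\Phi$ is an integral of the functions $u\mapsto(u-\lambda)_+$, $\lambda\ge0$, with respect to a positive measure. It therefore suffices to prove

$$\int_S(y-CL_is)_+\,d\mu\le C\int_S(x_i-s)_+\,d\mu,\qquad s\ge0,\ i\in\Lambda. \tag{14}$$

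For each $i$, the $y\in A$ satisfying (14) form a closed, convex, uniformly integrable set. This set is weakly compact. By the finite intersection property we may assume that $\Lambda$ is finite. Note that (12) implies $L_i\ge1$.

*Step 1: Construction of $y$.* For $\nu\in\bar A$, put

$$W_\nu=\min_iL_iW_{x_i,\nu},\qquad T(\nu)=\{\nu'\in\bar A:\ \nu'\le\ell(W_\nu)W_\nu\,\mu\}.$$

By Lemmas 1 and 3, each $T(\nu)$ is nonempty and convex, and $T$ has a closed graph. The Fan–Glicksberg theorem [2], [5] states that such a correspondence on a compact convex subset of a locally convex space has a fixed point. The fixed point has a bounded density $y\in A$. By Lemma 1,

$$y=\ell W1_E,\qquad W=\min_iL_iW_{x_i,y},\qquad\ell=\ell(W),$$

where $E$ is a union of disjoint closed arcs $J_1,\dots,J_m$ with $m\le n$.

We shall show that

$$\ell\le C:=\max\{8\pi/c,\ 64\pi C_1\}. \tag{15}$$

This will finish the proof. Indeed, (15) gives $y\le CL_iW_{x_i,y}$, so $(y-CL_is)_+$ vanishes outside $\{W_{x_i,y}>s\}$. Since $2/c\le C$, (14) then follows from (11).

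*Step 2: A test polynomial.* We may assume that $\ell\ge8\pi/c$. Denote by $|J|$ the length of an arc, so that $\mu(J)=|J|/2\pi$. Since $W\ge1/2$ and $y$ has mass one, $|J_j|\le4\pi/\ell<1$ for every $j$.

Choose $\zeta_j\in J_j$ minimizing $W$ on $J_j$. Choose $i(j)\in\Lambda$ such that $W(\zeta_j)=L_{i(j)}W_{x_{i(j)},y}(\zeta_j)$. Put

$$q(z)=\prod_{j=1}^m\Big(1-\frac{\zeta_j}z\Big)\in\mathcal Q,\qquad B=\int_S|q|^2y\,d\mu .$$

By (3), $B\ge\gamma$. On an arc $J_j$ of length less than $\delta$ we have $|q|\le2^n\delta$. By (9), these short arcs together contribute at most $B/2$ to $B$.

*Step 3: The remaining arcs.* Fix $j$ with $|J_j|\ge\delta$. Abbreviate

$$J=J_j,\quad x=x_{i(j)},\quad L=L_{i(j)},\quad s=W_{x,y}(\zeta_j).$$

We claim that

$$|q(\zeta)|\le\frac{8\pi C_1}{\ell L}\,M_{x+y}q(\zeta),\qquad\zeta\in J. \tag{16}$$

Let $r_1=1-|J|\le1-\delta$ and $0\le r\le r_1$. For $\zeta,\zeta'\in J$ we have $|\zeta'-r\zeta|\le2(1-r)$. Since $y\ge\ell Ls$ on $J$, it follows that

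$$Py(r\zeta)\ge\frac{\ell Ls\,|J|}{8\pi(1-r)},\qquad\zeta\in J. \tag{17}$$

Moreover, the definition of $s$ gives

$$P\big((x-s)_+\big)(r\zeta_j)\le c\,P(x+y)(r\zeta_j). \tag{18}$$

At the point $r_1\zeta_j$, (17) gives $s\le c\,Py$. At the same point, (18) then gives

$$Px\le s+P\big((x-s)_+\big)\le c\,Px+2c\,Py ,$$

so that $Py>32Px$ there. At the origin, $Py=Px=1$. Hence we can fix $r\in(0,r_1)$ with

$$Py(r\zeta_j)=32\,Px(r\zeta_j).$$

Let $\zeta\in J$ and $z=r\zeta$. Since $|z-r\zeta_j|\le1-r$, the Poisson kernels at $z$ and at $r\zeta_j$ differ by a factor of at most $4$. Therefore $2\le Py(z)/Px(z)\le512$, and by (18),

$$P\big((x-s)_+\big)(z)\le4\cdot33\,c\,Px(r\zeta_j)\le528\,c\,Px(z)\le\tfrac12Px(z).$$

Thus Lemma 2 applies at $z$.

To pass from $z$ to $\zeta$, use the identity

$$\Big|1-\frac{\zeta_l}{r\zeta}\Big|^2=\Big(\frac1r-1\Big)^2+\frac1r\Big|1-\frac{\zeta_l}\zeta\Big|^2 .$$

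It shows that each factor of $q$ is at least as large in modulus at $z$ as at $\zeta$. The $j$th factor has modulus at least $1-r$ at $z$, and at most $|J|$ at $\zeta$. Hence, by (7),

$$|q(\zeta)|\le\frac{|J|}{1-r}\,|q(z)|\le C_1\frac{s\,|J|}{(1-r)Py(z)}\,M_{x+y}q(\zeta).$$

Now (17) gives (16).

*Step 4: Summation.* The set $\Lambda_0=\{i(1),\dots,i(m)\}$ has at most $n$ elements. Since $|q|^2$ is a trigonometric polynomial of degree at most $n$, we have $\int|q|^2(x_i+y)\,d\mu=2B$ for every $i$. Group the arcs of Step 3 according to $i(j)$. Then (16), (5) and (12) give

$$\frac B2\le\sum_{i\in\Lambda_0}\Big(\frac{8\pi C_1}{\ell L_i}\Big)^2\int_S(M_{x_i+y}q)^2(x_i+y)\,d\mu\le\frac{32(8\pi C_1)^2}{\ell^2}\,B .$$

Therefore $\ell\le64\pi C_1$, which proves (15). □

*Corollary 1:* Let $A$ be given by (1).

a) There is $y\in A$ such that $I_\phi(y)\le n^{-1/2}I_\phi(C\sqrt n\,x)$ for all $x\in A$ and $\phi\in\Phi$. This $y$ satisfies

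$$R_\alpha(y)\le\tfrac12\ln n+\tfrac\alpha{\alpha-1}\ln C\qquad\text{for all }\alpha>1 .$$

b) Let $\alpha_1,\alpha_2,\ldots>1$ be a finite or infinite sequence, and let $\sum_je^{-2\rho_j}\le1$. Then there is $y\in A$ such that

$$R_{\alpha_j}(y)\le\rho_j+\tfrac{\alpha_j}{\alpha_j-1}\ln C\qquad\text{for all }j .$$

*Proof:* For $\phi(u)=u^\alpha$, inequality (13) reads $\int y^\alpha d\mu\le C^\alpha L_i^{\alpha-1}\int x_i^\alpha d\mu$. Equivalently,

$$H_\alpha(x_i)-H_\alpha(y)\le\ln L_i+\tfrac\alpha{\alpha-1}\ln C .$$

For a), apply Theorem 1 to the family of all elements of $A$, with $L_i=\sqrt n$. For b), let $x_j$ maximize $H_{\alpha_j}$ over $A$, and take $L_j=e^{\rho_j}$. □

For the Boltzmann–Shannon entropy, take $\phi(u)=u\,(\ln(u/CL_i))_+$ in (13). This gives

$$\int_Sy\ln y\,d\mu\le\ln(CL_i)+C\int_Sx_i(\ln x_i)_+\,d\mu .$$

We do not know whether the factor $C$ before the last integral can be replaced by an additive constant, as it is for the orders $\alpha>1$.

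## IV. NECESSITY OF THE KRAFT-TYPE INEQUALITY

The data in this section are close to those of a measure with $n$ atoms. Every solution then consists essentially of $n$ narrow peaks, and a single linear constraint limits their variances. We arrange that each order $\alpha_j$ is sensitive to a different peak.

Throughout, $k=n-1\ge1$, and the orders $1\le\alpha_1<\dots<\alpha_k<\infty$ are fixed. We parametrize $S$ by $\zeta=e^{it}$.

Put $N_\alpha=\exp H_\alpha$. We use the same notation for probability densities on $\mathbb R$ with respect to $dt/2\pi$. Stretching such a density by a factor $\lambda$ multiplies $N_\alpha$ by $\lambda$. Let $g_\alpha$ be the supremum of $N_\alpha$ over densities on $\mathbb R$ with second moment at most one. It is finite, because $N_\alpha\le N_1$ and the Gaussian density maximizes $N_1$. By symmetrization and truncation, $g_\alpha$ is approached by even, bounded, compactly supported densities with variance one.

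If $y=\sum u_ly_l$ is a mixture of probability densities carried by disjoint sets, then

$$\int y^\alpha d\mu=\sum_lu_l\Big(\frac{u_l}{N_\alpha(y_l)}\Big)^{\alpha-1}\quad(\alpha>1),\qquad H_1(y)=\sum_lu_l\ln\frac{N_1(y_l)}{u_l}. \tag{19}$$

For $1\le l<k$, choose $\beta_l$ with $\alpha_l-1<\beta_l<\alpha_{l+1}-1$. For large $D$, define nodes $t_0,\dots,t_k$ and masses $m_0,\dots,m_k$ with sum one by

$$t_0=0,\qquad t_k=1,\qquad m_0=m_1/D,$$

$$(t_{l+1}/t_l)^l=D^{1+3\beta_l/2},\qquad m_{l+1}=m_lD^{-\beta_l}\qquad(1\le l<k).$$

Put

$$\tau(t)=\prod_{l=0}^k|e^{it}-e^{it_l}|^2,\qquad a_l=\prod_{j\ne l}|e^{it_l}-e^{it_j}|,\qquad d_l=m_l^{3/2}a_l .$$

Then $\tau$ is a trigonometric polynomial of degree $n$, and $\tau(t)\sim a_l^2(t-t_l)^2$ as $t\to t_l$.

As $D\to\infty$, we have $a_0\asymp a_1$, and $a_l\asymp t_l^{\,l}\,t_{l+1}\cdots t_k$ for $l\ge1$. Therefore $d_0/d_1\asymp D^{-3/2}$, and for $1\le l<k$,

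$$\frac{d_{l+1}}{d_l}\asymp D,\qquad\frac{m_{l+1}d_{l+1}^{\alpha_j-1}}{m_ld_l^{\alpha_j-1}}\asymp D^{\alpha_j-1-\beta_l}.$$

The last exponent is positive for $l<j$ and negative for $l\ge j$. Hence, for some $\kappa>0$,

$$\frac{m_ld_l^{\alpha_j-1}}{m_jd_j^{\alpha_j-1}}=O(D^{-\kappa})\qquad(l\ne j). \tag{20}$$

We shall also use

$$m_l=O(D^{-\kappa})\quad(l\ne1),\qquad\ln(d_l/d_1)=O(\ln D). \tag{21}$$

For small $\eta>0$, let $A$ be the set (1) determined by the moments of

$$(1-\theta)\sum_{l=0}^km_l\delta_{t_l}+\theta\mu,\qquad\theta=\eta^2\Big/\int_S\tau\,d\mu ,$$

where $\delta_t$ is the unit mass at $t$. Then

$$\int_S\tau y\,d\mu=\eta^2,\qquad y\in A. \tag{22}$$

Define

$$N_j^*=\frac{g_{\alpha_j}\,\eta}{d_j}\,m_j^{-1/(\alpha_j-1)},$$

where the last factor is omitted if $\alpha_j=1$. Below, $o(1)$ denotes a quantity that tends to zero, uniformly in $y\in A$, when first $\eta\to0$ and then $D\to\infty$.

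*Lemma 4:* For large $D$ and sufficiently small $\eta$, the set $A$ is nonempty. Moreover,

$$\max_{x\in A}N_{\alpha_j}(x)\ge(1-o(1))N_j^*,\qquad j=1,\dots,k .$$

*Proof:* Fix $j$, and write $\alpha=\alpha_j$. Let $\xi$ be a random variable with variance one and an even, bounded, compactly supported density $f$. Put

$$\sigma_l=\frac1{\ln D}\ \ (l\ne j),\qquad\sigma_j=1-\frac k{\ln D},\qquad w_l=\frac{\sigma_l}{m_la_l^2}.$$

On the real trigonometric polynomials $p$ of degree at most $n$, consider the linear functional

$$p\mapsto\sum_{l=0}^ku_l\,\mathbb E\,p\big(t_l'+\sqrt{vw_l}\,\xi\big). \tag{23}$$

Since $\xi$ is bounded and symmetric, (23) extends to a real-analytic function of the $2n+1$ parameters $(u,t',v)$ near the point $(m,t,0)$. Its partial derivatives at that point are the functionals

$$p(t_l),\qquad m_lp'(t_l),\qquad\tfrac12\sum_lm_lw_lp''(t_l).$$

A polynomial annihilated by the first $2n$ of them has $n$ double zeros, so it is a multiple of $\tau$. The last functional takes the value $\sum\sigma_l=1$ at $\tau$. Hence the derivatives are linearly independent.

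By the inverse function theorem, for small $\eta$ there are parameters within $O(\eta^2)$ of $(m,t,0)$ for which (23) has the prescribed moments. Evaluating at $\tau$ gives $v=\eta^2+O(\eta^4)>0$. So (23) is integration against a density $x=\sum u_lx_l\in A$, where the $x_l$ are shifted and rescaled copies of $f$ with disjoint supports. For these,

$$\frac{u_l}{N_\alpha(x_l)}=(1+o(1))\,\frac{d_l}{N_\alpha(f)\,\eta\sqrt{\sigma_l}}.$$

Substitute this into (19). If $\alpha>1$, then (20) shows that the term $l=j$ dominates, since the $\sigma_l$ contribute only powers of $\ln D$. If $\alpha=1$, then $j=1$, and (21) gives $H_1(x)=\ln(N_1(f)\eta/d_1)+o(1)$. In both cases,

$$N_\alpha(x)=(1+o(1))\,\frac{N_\alpha(f)}{g_\alpha}\,N_j^* .$$

The lemma follows because $N_\alpha(f)$ can be taken arbitrarily close to $g_\alpha$. □

*Lemma 5:* For every $y\in A$ there are numbers $\sigma_1,\dots,\sigma_k\ge0$ with sum at most one such that

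$$\big(N_{\alpha_j}(y)/N_j^*\big)^2\le\sigma_j+o(1),\qquad j=1,\dots,k .$$

*Proof:* Choose disjoint open arcs $U_l\ni t_l$, depending only on $D$, on which $\tau(t)\ge(1-1/D)a_l^2(t-t_l)^2$. Put

$$u_l=\int_{U_l}y\,d\mu,\qquad\sigma_l=\eta^{-2}\int_{U_l}\tau y\,d\mu,\qquad u_*=1-\sum_lu_l .$$

By (22), $\sum_l\sigma_l\le1$, and $u_*=O(\eta^2)$ for fixed $D$.

As $\eta\to0$, any weak\* limit of solutions is carried by the $n$ zeros of $\tau$, and it has the same moments as $\sum m_l\delta_{t_l}$. It is therefore equal to that measure. Hence $u_l\to m_l$, uniformly in $y$.

The density $y_l=y1_{U_l}/u_l$ has second moment about $t_l$ at most $\sigma_l\eta^2/\big((1-1/D)u_la_l^2\big)$. By the definition of $g_\alpha$,

$$\frac{N_\alpha(y_l)}{u_l}\le(1+o(1))\,\frac{g_\alpha\,\eta\sqrt{\sigma_l}}{d_l}. \tag{24}$$

If $\alpha_j>1$, keep only the term $l=j$ in (19). Then (24) gives $N_{\alpha_j}(y)\le(1+o(1))\sqrt{\sigma_j}\,N_j^*$, as required.

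Suppose finally that $j=1$ and $\alpha_1=1$. Every probability density on $S$ has $N_1\le1$. So the part of $y$ outside the arcs $U_l$ contributes at most $u_*\ln(1/u_*)=o(1)$ to $H_1(y)$ in (19). Thus

$$H_1(y)\le(1-u_*)\ln N_1^*+\sum_lu_l\ln\frac{d_1}{d_l}+\frac12\sum_lu_l\ln\sigma_l+o(1).$$

Here $u_*\ln N_1^*=o(1)$, the first sum is $o(1)$ by (21), and all $\sigma_l\le1$. Therefore

$$\big(N_1(y)/N_1^*\big)^2\le(1+o(1))\,\sigma_1^{u_1}.$$

Since $\sigma_1^{u_1}\le\sigma_1+1-u_1$ and $u_1=1-o(1)$, the assertion follows. □

*Theorem 2:* Let $1\le k\le n-1$, let $1\le\alpha_1<\dots<\alpha_k<\infty$, and let $\varepsilon>0$. There are moments $b_1,\dots,b_n$ for which the set (1) is nonempty and

$$\sum_{j=1}^ke^{-2R_{\alpha_j}(y)}\le1+\varepsilon\qquad\text{for every }y\in A .$$

*Proof:* Adding further orders can only increase the sum, so we may assume that $k=n-1$. By Lemmas 4 and 5,

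$$e^{-2R_{\alpha_j}(y)}=\Big(\frac{N_{\alpha_j}(y)}{\max_{x\in A}N_{\alpha_j}(x)}\Big)^2\le\sigma_j+o(1).$$

Sum over $j$. Then take $D$ large and $\eta$ small. □

In particular, if $k\le n-1$ and regrets at most $\rho_1,\dots,\rho_k$ can be attained for all data, then (2) holds.

The case $k=2$ shows that the usual estimates do not serve simultaneously. If $n\ge3$ and $y$ is best for one order $\alpha\ge1$, then $R_\alpha(y)=0$. For any other fixed order $\beta\ge1$ and suitable data, this forces $e^{-2R_\beta(y)}\le\varepsilon$. Thus, already for $n=3$, the Boltzmann–Shannon estimate has unbounded regret for each Rényi order greater than one. By Corollary 1 a), the worst-case regret of the simultaneous estimate for that order is finite.

*Corollary 2:* Let $n\ge2$, and let $A$ range over the nonempty sets (1).

a) Let $K_n$ be the infimum of the numbers $K'>0$ for which every $A$ contains a $y$ with $I_\phi(y)\le I_\phi(K'x)$ for all $x\in A$ and $\phi\in\Phi$. Then

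$$\sqrt{n-1}\le K_n\le C\sqrt n .$$

b) Let $\alpha_0>1$, and let $\mathcal G\subset[\alpha_0,\infty)$ have $k$ elements, where $1\le k\le\infty$. Then

$$\tfrac12\ln\min(k,n-1)\ \le\ \sup_A\,\inf_{y\in A}\,\sup_{\alpha\in\mathcal G}R_\alpha(y)\ \le\ \tfrac12\ln\min(k,n)+\tfrac{\alpha_0}{\alpha_0-1}\ln C .$$

*Proof:* The upper bounds follow from Corollary 1, with $\rho_j=\frac12\ln k$ when $k<n$. The lower bound in b) follows from Theorem 2, applied to $\min(k,n-1)$ orders from $\mathcal G$.

For the lower bound in a), let $K'$ have the stated property. Taking $\phi(u)=u$ gives $K'\ge1$. Taking $\phi(u)=u^\alpha$ gives $R_\alpha(y)\le\frac\alpha{\alpha-1}\ln K'$. Part b) with $\mathcal G=[\alpha_0,\infty)$ then yields

$$\tfrac12\ln(n-1)\le\tfrac{\alpha_0}{\alpha_0-1}\ln K' .$$

Let $\alpha_0\to\infty$. □
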